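# Tuning a Kalman Filter through a Noise Factor: Rank Thresholds for Local Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter of a known observable system can be tuned by optimizing over a factor of the joint covariance of the process and measurement noise. This avoids a stability constraint, but the factorization can create local solutions of its own. This paper studies how many columns $r$ prevent this for a system with $q$ outputs. The criterion may be any smooth function of the output spectrum. If $r\ge q+1$, every second-order stationary point with a positive-definite spectrum is stationary for the unfactored problem, whatever the state dimension. For the likelihood of a well-specified model, such points are strongly consistent as long as their condition number stays bounded. Both conclusions concern the smallest rank at which the limiting likelihood is always free of spurious local minimizers, which can exist for $r=q$. If $r\ge 2q+1$, approximate second-order points satisfy an error bound that is polynomial in the condition number and has no other dependence on the dimensions. The proof uses the corona theorem. For $q\le r\le 2q-1$ no polynomial bound exists, and the case $r=2q$ is left open. The method also shows that rank-$(q+1)$ sum-of-squares optimization over $q\times q$ univariate matrix polynomials has no nonsingular spurious second-order points, which settles a case left open by Blekherman, Sinn, Velasco and Zhang.

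*Keywords:* Linear system identification, Kalman filtering, Noise covariance estimation, Low-rank factorization, Optimization.

## 1. Introduction

The dynamics of a plant are often known much better than its noise. The Kalman filter is then tuned from data, by minimizing prediction errors, maximizing a likelihood, or fitting autocovariances (Abbeel et al., 2005; Odelson et al., 2006). Simpson and Diehl (2026) showed that local optimization is reliable when the decision variable is the gain: the limiting prediction error has a single stabilizing stationary point. Their formulation keeps the gain stabilizing through a non-convex constraint.

Alternatively, one can describe the noise by $r$ white sources, optimize the matrix through which they enter, and let the Riccati equation supply a stabilizing gain. With $n$ states and $q$ outputs, a full Cholesky factor has $r=n+q$. The innovation form has $r=q$ and is restricted to be minimum-phase. Small values of $r$ are attractive for large systems. How small can $r$ be before the factorization creates false solutions?

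This paper shows that there are two thresholds and that neither depends on $n$. Consider an observable system and a smooth criterion of the output spectrum, and restrict attention to factors whose spectrum is positive-definite.

- For $r\ge q+1$, the factorization adds no second-order stationary points (Theorem 4). This fails for $r=q$.
- For $r\ge2q+1$, the conclusion survives a solver tolerance $\epsilon$. The error is of order $\epsilon^{1/2-q/r}\log(1/\epsilon)$, with a constant polynomial in the conditioning (Theorem 5).
- For $q\le r\le2q-1$, a wrong filter can pass the second-order test with a tolerance exponentially small in $n$ (Proposition 9).

For well-specified models, we deduce the consistency of well-conditioned local likelihood estimates. For $r\ge3q$, we also bound the number of descent steps needed on a regularized Whittle criterion.

Uniqueness results for minimum-phase noise models go back to Åström and Söderström (1974) and, for vector moving averages, to Stoica and Söderström (1982). Optimizing over a covariance factor is an instance of the method of Burer and Monteiro (2003). Its general guarantees require generic or randomly perturbed data and, in the present problem, a rank of order at least $\sqrt{nq}$ (Boumal et al., 2020; Cifuentes and Moitra, 2022).

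The closest results concern sums of squares. Legat et al. (2023) proved that two squares suffice for scalar univariate polynomials. For $q\times q$ matrix polynomials and rank $q+1$, Blekherman et al. (2026) found spurious points on the boundary of the cone. They excluded interior local minimizers for $q=2$ under a reducedness hypothesis and left the general interior case open (their Table 1). Theorem 11 settles that case. Those two papers treat exact stationary points. We know of no earlier polynomial bound for approximate ones at a rank independent of the degree.

**Outline of this paper.** Section 2 introduces the noise model, and Section 3 the optimization problem. Section 4 contains the main results. Section 5 shows their limits with three examples. Section 6 treats singular spectra and matrix polynomials, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Hessians are bilinear forms with respect to this inner product. A sequence $(a_k)_{k\in\mathbb Z}$ is identified with the function $\sum_k a_ks^k$ on the unit circle, where $s=z^{-1}$. It is *causal* if $a_k=0$ for $k<0$. We set $\|a\|_1=\sum_k\|a_k\|$ and $\|a\|_2^2=\sum_k\|a_k\|_F^2$. An integral without limits is the mean over the unit circle, and $*$ is the pointwise conjugate transpose. The letter $c$ denotes absolute constants.

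## 2. Problem Statement

The data come from the system
$$x_{k+1}=Ax_k+Bu_k+L^\star e_k,\qquad y_k=Cx_k+e_k,\tag{1}$$
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^q$.

**Assumption 1.**

a) The matrices $A,B,C$ and the state $x_0$ are known, and $(A,C)$ is observable.

b) The matrix $A-L^\star C$ is stable. The $e_k$ are independent, with zero mean, covariance $S^\star\succ0$ and uniformly bounded fourth moments.

Part a) is in force throughout. Part b) is used only in statements that refer to the true filter.

The filter is designed for a model with $r$ sources of unit white noise:
$$x_{k+1}=Ax_k+Bu_k+Gw_k,\qquad y_k=Cx_k+Dw_k .\tag{2}$$
Define
$$U=\begin{bmatrix}G\\D\end{bmatrix}\in\mathbb R^{(n+q)\times r},\qquad M=\begin{bmatrix}A\\C\end{bmatrix},\qquad E=\begin{bmatrix}I\\0\end{bmatrix},\qquad \tilde L=\begin{bmatrix}L\\I\end{bmatrix},$$
and the linear space
$$\mathcal N=\{EPE^\top-MPM^\top : P=P^\top\}.$$
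A symmetric matrix $X$ is *regular* if
$$X-\tilde LS\tilde L^\top\in\mathcal N\tag{3}$$
for some $S\succ0$ and some $L$ such that $F=A-LC$ is stable. A factor $U$ is regular if $UU^\top$ is. For $X=UU^\top$, relation (3) is the Riccati equation of (2), with Kalman gain $L$ and innovation covariance $S$.

For a stabilizing gain $L$, the transfer function from the stacked noise to the prediction error is
$$\Psi_L=\begin{bmatrix}C(zI-F)^{-1}& I-C(zI-F)^{-1}L\end{bmatrix}.$$
It satisfies
$$\Psi_LM=z\Psi_LE,\qquad \Psi_L\tilde L=I.\tag{4}$$
Hence $\Psi_LZ\Psi_L^*=0$ on the unit circle for all $Z\in\mathcal N$. Fix a stabilizing reference gain $L_0$. We call
$$\Phi_X=\Psi_{L_0}X\Psi_{L_0}^*$$
the *spectrum* of $X$. If $A$ is stable and $L_0=0$, it is the spectrum of the output noise.

**Proposition 2.** *A symmetric matrix $X$ is regular if and only if $\Phi_X\succ0$ on the unit circle. In that case $\Phi_X=H_LSH_L^*$ with $H_L=\Psi_{L_0}\tilde L$, and $\Phi_X$ determines $(L,S)$. The map $X\mapsto(L,S)$ is analytic and has a surjective derivative.*

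These facts are classical; see the Appendix.

## 3. The Prediction Error Method with a Noise Factor

Let $R_N(L)$ be the sample covariance of the first $N$ prediction errors of the observer with gain $L$, started at $x_0$. The prediction error and likelihood criteria are
$$V_N(L)=\operatorname{Tr}(WR_N(L)),\qquad J_N(L,S)=\operatorname{Tr}(S^{-1}R_N(L))+\log\det S ,$$
where $W\succ0$. Through Proposition 2, both are functions of $X$ that are constant along $\mathcal N$.

More generally, a $C^2$ function $g$ on an open set of symmetric matrices is *admissible* if its gradient is everywhere orthogonal to $\mathcal N$. Every $C^2$ function of $\Phi_X$ is admissible. We study
$$\underset{U\in\mathbb R^{(n+q)\times r}}{\text{minimize}}\quad f(U):=g(UU^\top).\tag{5}$$
For $r\ge q$ no filter is lost, since one can take $U=[\tilde LS^{1/2}\;\;0]$.

Write $T=\nabla g(UU^\top)$ and $Z_\Delta=U\Delta^\top+\Delta U^\top$. Then
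$$\nabla f=2TU,\qquad \nabla^2f[\Delta,\Delta']=2\langle T\Delta,\Delta'\rangle+\nabla^2g[Z_\Delta,Z_{\Delta'}].\tag{6}$$
Admissibility gives
$$M^\top TM=E^\top TE,\qquad \nabla^2g[Z,\cdot]=0\quad\text{for }Z\in\mathcal N.\tag{7}$$

We call $U$ an *$\epsilon$-second-order point* if $\|\nabla f(U)\|_F\le\epsilon$ and $\nabla^2f(U)\succeq-\epsilon I$. For $\epsilon=0$ we say *second-order point*. Every local minimizer is one.

The *condition number* of a regular factor is
$$\kappa(U)=\max\Big\{2,\ \|M\|,\ \|U\|,\ \|L\|,\ \|S^{-1}\|,\ \sum_{i\ge0}\|F^i\|\Big\}.$$
A bound on $\kappa$ plays the role of the uniform stability assumption of Simpson and Diehl (2026).

**The limiting likelihood.** Let $X^\star=\tilde L^\star S^\star\tilde L^{\star\top}$ and $\Phi^\star=\Phi_{X^\star}$. The stationary covariance of the prediction error is $\int H_L^{-1}\Phi^\star H_L^{-*}$, and Jensen's formula gives $\int\log\det\Phi_X=\log\det S$. The limit of $J_N$ is therefore
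$$\bar g(X)=\int\Big(\log\det\Phi_X+\operatorname{Tr}(\Phi_X^{-1}\Phi^\star)\Big).\tag{8}$$
As in other linear covariance models (Anderson, 1973), differentiation yields
$$\langle\nabla\bar g(X),X-X^\star\rangle=\chi(X)^2:=\int\big\|I-\Phi_X^{-1/2}\Phi^\star\Phi_X^{-1/2}\big\|_F^2 .\tag{9}$$
The quantity $\chi$ measures how far the normalized prediction errors are from unit white noise. It vanishes only if $(L,S)=(L^\star,S^\star)$.

The unfactored problem thus has no false stationary points. The difficulty is that stationarity in $U$ gives only $TU=0$, where $T$ has size $n+q$ and $U$ has few columns.

## 4. Consistency of Local Solutions

For a regular factor, let $\Theta=\Psi_LU$ be the transfer function from the sources to the innovations. By (3) and (4), $\Theta\Theta^*=S$. Therefore
$$\Pi=\Theta^*S^{-1}\Theta$$
is an $r\times r$ orthogonal projection of rank $q$ at every frequency. Source signals annihilated by $\Pi$ leave no trace in the output. The next lemma turns such signals into a bound on $T$.

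**Lemma 3 (Trace certificate).** *Let $g$ be admissible, and let $U$ be a regular $\epsilon$-second-order point with $0\le\epsilon\le1$. Suppose that $\|T\|\le1$ and $\|\nabla^2g(UU^\top)\|\le1$. Let $Y$ be a real, causal, square-summable $r\times r$ sequence with $\operatorname{Tr}Y(s)\equiv1$. Then*
$$\|T\|\le\kappa(U)^c\,\sqrt r\,\big(\|\Pi Y\|_2+\sqrt\epsilon\,\|Y\|_2\big).\tag{10}$$

The proof is in the Appendix. It combines two zero-output trajectories of (2) into a direction along which the Hessian form nearly vanishes. A positive semidefinite form must nearly annihilate such a direction, and the trace condition then recovers $T$.

**Theorem 4 (One extra source).** *Let $r\ge q+1$ and let $g$ be admissible. Every regular second-order point of (5) satisfies $\nabla g(UU^\top)=0$. In particular, if $g$ is a function of $(L,S)$, the resulting filter is a stationary point of that function.*

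*Proof.* Rescale $g$ so that the bounds of Lemma 3 hold. The rational matrix $\Theta$ has more columns than rows. So $\Theta a=0$ for some real polynomial vector $a(s)$ with coprime entries. By Bézout's identity, $p^\top a=1$ for some real polynomial vector $p(s)$. Then $Y=ap^\top$ has unit trace and $\Pi Y=0$, and (10) gives $T=0$. The last claim follows from the surjectivity in Proposition 2. ∎

Theorem 4 is deterministic, so it holds for every data set and also under model mismatch. However, it gives no control of $\|Y\|_2$, which is needed when $\epsilon>0$. That control becomes available when the kernel of $\Pi$ has more than half the total dimension.

**Theorem 5 (Approximate solutions).** *Let $r\ge2q+1$ and let $g$ be admissible. Let $U$ be a regular $\epsilon$-second-order point, let $\Lambda$ bound $\|T\|$ and $\|\nabla^2g(UU^\top)\|$, and suppose that $0<\epsilon\le\Lambda$. Then*
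$$\|\nabla g(UU^\top)\|\le\kappa(U)^c\,\Lambda\Big(\frac\epsilon\Lambda\Big)^{\frac12-\frac qr}\log\frac{3\Lambda}\epsilon ,\tag{11}$$
*where $c$ does not depend on $n$, $q$ or $r$.*

The proof uses the following quantitative form of the corona theorem of Carleson (1962). It is the single-row $H^2$ case of Treil and Wick (2005, Theorem 0.1), with the constant rounded up.

> Let $\phi_1,\dots,\phi_m$ be analytic in the unit disk, with $\theta^2\le\sum_i|\phi_i|^2\le1$ there and $0<\theta^2\le1/3$. Then there are $\psi_i\in H^2$ with $\sum_i\phi_i\psi_i=1$ and $(\sum_i\|\psi_i\|_2^2)^{1/2}\le10\,\theta^{-2}\log\theta^{-2}$.

*Proof of Theorem 5.* Dividing $g$ by $\Lambda$, we may take $\Lambda=1$. The rational function $\Pi+\epsilon I$ is positive-definite on the circle. It therefore has a spectral factorization
$$\Pi+\epsilon I=\Omega^*\Omega$$
with $\Omega$ and $\Omega^{-1}$ analytic for $|s|\le1$. Put $\Upsilon=\sqrt\epsilon\,\Omega^{-1}$.

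On the circle, $\Upsilon$ has $r-q$ singular values equal to $1$ and $q$ equal to $\sqrt{\epsilon/(1+\epsilon)}$. By the maximum principle, $\|\Upsilon\|_F^2\le r$ in the disk. The determinant of $\Upsilon$ has no zeros in the disk and has constant modulus on the circle, so its modulus is constant. The inequality of arithmetic and geometric means now gives, throughout the disk,
$$1\ge\frac1r\|\Upsilon\|_F^2\ge|\det\Upsilon|^{2/r}=\Big(\frac\epsilon{1+\epsilon}\Big)^{q/r}\ge\frac{\epsilon^{q/r}}3=:\theta^2 .$$

Apply the corona theorem to the entries of $\Upsilon/\sqrt r$. It provides a causal matrix function $Q$ with $\operatorname{Tr}(\Upsilon Q)\equiv1$ and
$$\sqrt r\,\|Q\|_2\le30\,\epsilon^{-q/r}\log(3/\epsilon).$$
For $Y=\Upsilon Q$ we have
$$\|\Pi Y\|_2^2+\epsilon\|Y\|_2^2=\|\Omega Y\|_2^2=\epsilon\|Q\|_2^2 .$$
Replace the coefficients of $Y$ by their real parts. This preserves the trace and increases neither norm on the left, because $\Pi$ has real coefficients. Now (10) gives (11). ∎

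We next draw the statistical conclusion.

**Theorem 6 (Consistency).** *Let Assumption 1 hold, let $r\ge q+1$, and use the criterion $J_N$ in (5). With probability one, the following holds. If $U_N$ are regular $\epsilon_N$-second-order points with $\epsilon_N\to0$ and $\sup_N\kappa(U_N)<\infty$, then their filters satisfy $(L_N,S_N)\to(L^\star,S^\star)$.*

*Proof.* On a compact set of stabilizing gains, the prediction error and its first two derivatives in $L$ are outputs of a uniformly exponentially stable family of filters driven by $e_k$. For such families, sample covariances approach their means uniformly and almost surely (Ljung, 1999, Theorem 2B.1). The means converge uniformly to the stationary covariances. Hence, almost surely, $J_N$ converges with its first two derivatives on every compact set of pairs $(L,S)$ with $L$ stabilizing and $S\succ0$. Fix such a realization.

The triples $(U_N,L_N,S_N)$ are bounded, since $S=\Theta\Theta^*$. Any limit point $(U,L,S)$ satisfies (3), with $S\succ0$ and $\sum_i\|F^i\|<\infty$. Thus $U$ is regular, and it is a second-order point for $\bar g$. Theorem 4 gives $\nabla\bar g(UU^\top)=0$, and (9) gives $(L,S)=(L^\star,S^\star)$. ∎

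For $V_N$, the same argument shows that limit points are stationary for the limiting prediction error. The theorem of Simpson and Diehl (2026) then identifies them, under its assumptions.

With a spectral estimate and a small penalty, the bound on $\kappa$ can be proved instead of assumed. For this we use coordinates in which
$$A\text{ is stable},\qquad A^\top A+C^\top C=I,\qquad L_0=0.\tag{12}$$
They are obtained by replacing $A$ with $A-L_0C$, treating $L_0y_k$ as a known input, and changing the state basis. In these coordinates $\operatorname{Tr}X=\int\operatorname{Tr}\Phi_X$, so the trace is admissible.

**Corollary 7 (Local search).** *Let Assumption 1 and (12) hold, and let $r\ge3q$. Let $K\ge2$ bound $q$, $\sum_i\|A^i\|$, and the norms of $\Phi^\star$ and its inverse on the circle. Suppose that an estimate $\hat\Phi$ satisfies $(1-\nu)\Phi^\star\preceq\hat\Phi\preceq(1+\nu)\Phi^\star$ with $0\le\nu\le1/2$. For $\tau\in(0,1)$, set*
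$$g(X)=\int\Big(\log\det\Phi_X+\operatorname{Tr}(\Phi_X^{-1}\hat\Phi)\Big)+\frac\tau{K^2}\operatorname{Tr}X .$$
*From any regular factor with $f\le K$, at most $(K/\tau)^c$ gradient or negative-curvature steps of a fixed length lead to a factor with $\chi^2\le8\tau+4q\nu^2$. All iterates are regular, without any projection.*

The proof is in the Appendix.

## 5. Examples

All three examples use the limiting likelihood (8) of a well-specified model, and all are verified analytically. The matrix $A$ is a block shift satisfying (12). Thus $H=\Psi_0U$ ranges over the real polynomial matrices in $s$ whose $j$-th row has degree at most $m_j$. The coefficients of $H$ are the entries of $U$, and $n=\sum_jm_j$.

The first two examples share a computation. Let $m=m_1=2p$. Suppose that $H_{11}=s^p$, that the rest of the first row and column of $H$ is zero, and that $\Phi=HH^*$ is diagonal with $\frac12I\preceq\Phi\preceq4I$. Take
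$$\Phi^\star=\Phi+c_0\operatorname{diag}(\lambda,0,\dots,0),\qquad \lambda=\sum_{k=0}^{p-1}\gamma_k\big(s^{m-k}+s^{k-m}\big),$$
with $c_0=1/128$ and $|\lambda|\le2$. By Proposition 2, $\Phi^\star$ is the spectrum of a system (1).

The gradient of $\bar g$ is given by $\langle T,Z\rangle=-c_0\int\lambda\,(\Phi_Z)_{11}$. For a perturbation $\Delta$, put $\delta=\Psi_0\Delta$ and $\dot\Phi=\delta H^*+H\delta^*$. The entry $\dot\Phi_{11}$ contains only powers $s^k$ with $|k|\le p$, and $\lambda$ contains none of them. Hence $\nabla f=0$.

The second derivative of (8) along $\dot\Phi$ is
$$\int\operatorname{Tr}\Big[(\Phi^{-1/2}\dot\Phi\,\Phi^{-1/2})^2\,(2\Phi^{-1/2}\Phi^\star\Phi^{-1/2}-I)\Big]\ge\tfrac1{32}\|\dot\Phi\|_2^2 .$$
Let $x_l=\delta_{1l}$, and let $\tilde x_l=s^m\bar x_l$ be the reversed polynomial. For polynomials, define the bilinear form $\Gamma$ by $\Gamma(s^i,s^j)=\gamma_{i+j}$, with $\gamma_k=0$ for $k\ge p$. Then (6) gives
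$$\nabla^2f[\Delta,\Delta]\ge\tfrac1{32}\|\dot\Phi\|_2^2-4c_0\sum_{l=1}^r\Gamma(x_l,\tilde x_l).\tag{13}$$
Note also that $\dot\Phi_{11}=s^{-p}(x_1+\tilde x_1)$.

**As many sources as outputs.**

**Proposition 8.** *For every $q$ and $r=q$, there is a system whose limiting likelihood has a regular local minimizer with $\chi>0$.*

*Proof.* Take $m_1=2$, $m_j=0$ for $j\ge2$, $H=\operatorname{diag}(s,1,\dots,1)$ and $\gamma_0=1$. Let $a_l$ and $b_l$ be the coefficients of $1$ and $s^2$ in $x_l$, so that $\Gamma(x_l,\tilde x_l)=a_lb_l$.

The sum $a_1+b_1$ is a coefficient of $\dot\Phi_{11}$. For $l\ge2$, both $a_l$ and $b_l$ are coefficients of $\dot\Phi_{1l}=x_l+s\delta_{l1}$. Hence $4\sum_la_lb_l\le2\|\dot\Phi\|_2^2-(a_1-b_1)^2$, and (13) yields
$$\nabla^2f[\Delta,\Delta]\ge\tfrac1{64}\|\dot\Phi\|_2^2+c_0(a_1-b_1)^2 .$$
The right side vanishes only if $\Delta$ equals $U$ times a skew-symmetric matrix. These directions are tangent to the orbit of $U$ under right multiplication by orthogonal matrices, which leaves $f$ invariant. The Hessian is positive-definite on a transversal slice, so $U$ is a local minimizer. ∎

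The factor here is not minimum-phase. The stability restriction in the gain formulation therefore does more than keep the criterion finite: it also excludes points like this one.

**Fewer than twice as many sources as outputs.**

**Proposition 9.** *Fix $q\le r\le2q-1$. For all large $d$, there is a system of order $n=2d(q+1)$ whose limiting likelihood has a regular $O(2^{-d})$-second-order point. At this point $\kappa$, $\|T\|$ and $\|\nabla^2\bar g\|$ are at most $n^c$, while $\|T\|$ and $\chi$ exceed a positive absolute constant.*

In this range, there can thus be no bound of the form $\|T\|\le\operatorname{poly}(n,\kappa,\Lambda)\,\epsilon^\beta$ with $\beta>0$.

*Proof.* Let $a$ be the Taylor polynomial of degree $d$ of $\sqrt{1-s/2}$. The truncation error on the circle is $O(2^{-d})$. Since $\|a-1\|_1\le1-2^{-1/2}$, we have $\frac12\le|a|^2\le\|a\|_1^2\le2$.

Take $p=2d$, and $m_j=2d$ for $j\ge2$. Give each row $j\ge2$ its own columns, on which it equals
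$$h_j=s^da\qquad\text{or}\qquad h_j=s^d\,[\,\bar a\;\;a\,].$$
Use the second form in $r-q$ rows, so that there are $r$ columns in total. Set $\gamma_k=-\int s^{k+2}|a|^2$. Then $|\lambda|\le\|a\|_1^2\le2$ and
$$\Gamma(x,x')=-\int s^2|a|^2xx' .\tag{14}$$

*The first column.* For $k\ge1$, the $k$-th Taylor coefficient of $\sqrt{1-s/2}$ is $-\int_0^{1/2}t^k\,d\mu(t)$, where $d\mu=(\pi t)^{-1}\sqrt{1/(2t)-1}\,dt$. This is a beta integral. Without truncation, $\gamma_k$ would therefore equal
$$\int_0^{1/2}t^{k+2}\sqrt{1-t/2}\;d\mu(t).$$
These are the moments of a positive measure. It follows that $\gamma_0$ has a positive limit and, by (14), that $\Gamma(x,x)\ge-O(2^{-d})\|x\|_2^2$. Polarization gives
$$4\Gamma(x_1,\tilde x_1)\le2\|x_1+\tilde x_1\|_2^2+O(2^{-d})\|x_1\|_2^2=2\|\dot\Phi_{11}\|_2^2+O(2^{-d})\|x_1\|_2^2 .$$

*The columns of row $j\ge2$.* Collect the corresponding $x_l$ in a row $x$, and put $\phi=xh_j^*$. The diagonal entries of $h_j^*h_j$ equal $|a|^2$. Its off-diagonal entries, if any, are $a^2$ and $\bar a^2$. Up to $O(2^{-d})$, both $s^2a^2$ and $s^2\bar a^2$ are polynomials vanishing at $s=0$, and these integrate to zero against any polynomial. Since $h_j\tilde x^\top=s^m\bar\phi$, equation (14) gives
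$$\sum_l\Gamma(x_l,\tilde x_l)=-\int s^{m+2}|\phi|^2+O(2^{-d})\|x\|_2^2 .$$

The coefficients $\phi_k$ vanish outside $-2d\le k\le4d$. The integral equals $\sum_k\phi_k\phi_{k+4d+2}$, so it involves only coefficients with indices outside $[0,2d]$. Now $\dot\Phi_{1j}=\phi+s^{2d}\bar\delta_{j1}$, and the second term contains only the powers $0,\dots,2d$. The integral is therefore at most $\frac12\|\dot\Phi_{1j}\|_2^2$ in modulus.

Summing over all columns and using (13), we obtain $\nabla^2f\succeq-O(2^{-d})I$. The matrix $T$ has an entry $-c_0\gamma_0$, and $\chi=c_0\|\lambda\|_2\ge c_0\gamma_0$. The upper bounds follow from $\frac12I\preceq\Phi\preceq4I$, from $\|\Psi_0\|\le n+1$, and from Lemma 12 in the Appendix. ∎

**Sources that drive only the state.** It matters that $U$ factors the joint covariance. Let $q=2$, $m_1=n-1$ and $m_2=1$. Restrict the covariance to $X=\operatorname{diag}(GG^\top,I)$, where $G$ has $r$ columns and $2\le r\le n-1$. Then $\Phi=I+HH^*$, where $H$ has a first row $h$ without constant term and a second row $s\psi^\top$ with $\psi\in\mathbb R^r$.

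Let $\Phi^\star=\operatorname{diag}(1+r,1+t)$ with $t>0$. Two columns suffice to realize it. Consider instead $h=(s,\dots,s^r)$ and $\psi=0$, with spectrum $\Phi_0=\operatorname{diag}(1+r,1)$. Near this point, $\|\Phi_{12}\|_2\ge\|\psi\|/2$. Taylor expansion of (8) at $\Phi_0$ shows that the change in cost is locally at least
$$-t\|\psi\|^2+\frac{\|\Phi-\Phi_0\|_2^2}{4(1+r)^2},$$
which is nonnegative for small $t$. Factoring only the process noise can therefore create a spurious local minimizer with as many as $n-1$ columns.

## 6. Extensions

Theorems 4 and 5 also apply when other parameters are estimated jointly with $U$, provided that the estimated pair $(A,C)$ is observable. Indeed, an $\epsilon$-second-order point of the joint problem is one in $U$ alone.

Some criteria have minimizers whose spectrum is singular at isolated frequencies. These are covered by the next result.

**Theorem 10 (Zeros on the unit circle).** *Let $r\ge q+1$, let $g$ be admissible, and let $U$ be a second-order point with $\det\Phi_{UU^\top}\not\equiv0$. Then $T\succeq0$ and $TU=0$. If $g$ is defined and convex on the positive semidefinite cone, then $UU^\top$ minimizes it over that cone.*

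One example is autocovariance least squares (Odelson et al., 2006), in its stationary form and with a cross-covariance allowed. It fits Fourier coefficients of $\Phi_X$ to sample autocovariances, so it is convex and admissible. For every finite data set, its second-order points with $r\ge q+1$ and $\det\Phi\not\equiv0$ are global solutions.

The same construction works on the real line. Fix degrees $d_1,\dots,d_q$. Let $\mathcal P$ be the space of real polynomial vectors whose $j$-th entry has degree at most $d_j$, and let $\Sigma$ be the cone of finite sums of matrices $v(t)v(t)^\top$ with $v\in\mathcal P$.

**Theorem 11 (Matrix sums of squares).** *Let $\varphi$ be convex and $C^2$ on the span of $\Sigma$, and let $r\ge q+1$. If $H\in\mathcal P^r$ is a second-order point of $\varphi(HH^\top)$ and $\det(HH^\top)\not\equiv0$, then $HH^\top$ minimizes $\varphi$ over $\Sigma$.*

The cone $\Sigma$ is the sum-of-squares cone of a $q$-dimensional rational normal scroll, and its interior points have nonzero determinant. Hence no scroll has a spurious second-order point or local minimizer in the interior at rank $q+1$. This fills the two open entries of Table 1 in Blekherman et al. (2026). Their boundary examples show that the determinant condition cannot be dropped. Both theorems are proved in the Appendix.

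## 7. Conclusion

For a known observable system with $q$ outputs, factoring the joint noise covariance with $q+1$ columns creates no false second-order points among the regular factors. With $2q+1$ columns, this remains true for approximate points, with polynomial dependence on the conditioning. Neither number grows with the state dimension.

The first threshold is sharp. The second is determined only up to one column, since we have neither a polynomial bound nor a counterexample for $r=2q$. We also do not know the best exponent in (11), or whether Theorem 6 holds without a bound on the condition number.

## Appendix A. Technical Proofs

### Proof of Proposition 2

For stabilizing $L$, the matrix $[zE-M\;\;\tilde L]$ is invertible on the circle. Hence (4) gives $\Psi_{L_0}=H_L\Psi_L$ and $H_L^{-1}=\Psi_L\tilde L_0$. Thus
$$H_L=I+C(zI-A+L_0C)^{-1}(L-L_0)$$
is causal and stable, has constant term $I$, and has a causal stable inverse. If $X$ is regular, then $\Phi_X=H_LSH_L^*\succ0$ is the canonical spectral factorization. This factorization is unique, and $H_L$ determines $L$ by observability.

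Conversely, if $\Phi_X\succ0$ on the circle, the Riccati equation (3) has a stabilizing solution with $S\succ0$. This is the state-space spectral factorization theorem (Kailath et al., 2000, Chapter 8 and Appendix E).

Finally, linearize $(P,L,S)\mapsto\tilde LS\tilde L^\top+EPE^\top-MPM^\top$. Multiplying the derivative by $[I\;\,{-L}]$ on the left and by its transpose on the right leaves $\dot P-F\dot PF^\top$. A zero derivative thus forces $\dot P=0$, and then $\dot S=0$ and $\dot L=0$. The dimensions agree, so the inverse function theorem gives the last claim. ∎

### Proof of Lemma 3

Write $x\lesssim y$ for $x\le\kappa^cy$. The functions $(zI-F)^{-1}$, $\Psi_L$ and $\Theta$ have $\|\cdot\|_1\lesssim1$, and $\|TU\|\le\epsilon$. Using (7), define
$$b(\xi,\eta)=\xi^\top E^\top TE\eta=\xi^\top M^\top TM\eta .$$

A pair of sequences $(\xi,\alpha)$ is *silent at step $k$* if
$$E\xi_{k+1}=M\xi_k+U\alpha_k .$$
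These are the output-nulling trajectories of geometric control (Wonham, 1985). We construct them with the following fact:
$$\Psi_Lw=0,\quad \xi=(zI-F)^{-1}[I\;\,{-L}]\,w\quad\Longrightarrow\quad E\xi_{k+1}=M\xi_k+w_k\ \text{ for all }k.\tag{A.1}$$
Indeed, write $w=(w',w'')$. Then $\Psi_Lw=C\xi+w''=0$, and consequently $(zI-A)\xi=w'$.

*Step 1: a conservation law.* If $(\xi,\alpha)$ and $(\eta,\beta)$ are silent at step $k$, then
$$E\xi_{k+1}\eta_{k+1}^\top E^\top-M\xi_k\eta_k^\top M^\top=U\alpha_k\eta_{k+1}^\top E^\top+M\xi_k\beta_k^\top U^\top .\tag{A.2}$$
The inner product of the left side with $T$ is $b(\xi_{k+1},\eta_{k+1})-b(\xi_k,\eta_k)$. Suppose that both pairs are square-summable, and that both are silent at all steps $k\ge j$ or both at all steps $k<j$. Telescoping gives
$$|b(\xi_j,\eta_j)|\lesssim\epsilon\,\|(\xi,\alpha)\|_2\,\|(\eta,\beta)\|_2 .\tag{A.3}$$

*Step 2: splitting a vector.* Let $v\in\mathbb R^{n+q}$ be a unit vector, viewed as a sequence supported at $k=0$. Put $\beta=-\Theta^*S^{-1}\Psi_Lv$, so that $\Psi_L(U\beta+v)=0$. By (A.1), there is a pair $(\eta,\beta)$ with $\|(\eta,\beta)\|_1\lesssim1$ that is silent at every step except $0$, where
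$$v=E\eta_1-M\eta_0-U\beta_0 .\tag{A.4}$$

Let $(\xi,\alpha)$ be square-summable and silent at all steps. By (A.4), $v^\top TM\xi_0$ equals $b(\eta_1,\xi_1)-b(\eta_0,\xi_0)$ plus two terms containing $TU$. Since $v$ is arbitrary, (A.3) gives
$$\|TM\xi_0\|\lesssim\epsilon\,\|(\xi,\alpha)\|_2 .\tag{A.5}$$

*Step 3: the second-order condition.* The form $\mathcal B=\nabla^2f+\epsilon I$ is positive semidefinite, and $\|\mathcal B\|\lesssim1$. By the Cauchy–Schwarz inequality, $|\mathcal B[\Delta,\Delta']|\lesssim\mathcal B[\Delta,\Delta]^{1/2}\|\Delta'\|_F$. Take $\Delta'=T\Delta$ and use (6) and (7). This gives
$$\|T\Delta\|_F\lesssim|\langle T\Delta,\Delta\rangle|^{1/2}+\operatorname{dist}(Z_\Delta,\mathcal N)+\sqrt\epsilon\,\|\Delta\|_F ,\tag{A.6}$$
with the distance in the Frobenius norm.

*Step 4: a nearly flat direction.* Let $a$ be a causal square-summable sequence in $\mathbb R^r$, and let $\sigma=\|\Pi a\|_2$. Put $\alpha=(I-\Pi)a$, so that $\Psi_LU\alpha=0$. By (A.1) we obtain a pair $(\xi,\alpha)$ that is silent at all steps, with $\|(\xi,\alpha)\|_2\lesssim\|a\|_2$. The state $\xi_0$ depends only on the $\alpha_k$ with $k<0$, and these equal $-(\Pi a)_k$. Hence $\|\xi_0\|\lesssim\sigma$.

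With $(\eta,\beta)$ from Step 2, set
$$\Delta=\Delta_1+\Delta_2,\qquad \Delta_1=\sum_{k\ge0}E\eta_{k+1}\alpha_k^\top,\qquad \Delta_2=\sum_{k\ge1}M\xi_k\beta_k^\top .\tag{A.7}$$
Both parts have Frobenius norm $\lesssim\|a\|_2$. Sum (A.2) over $k\ge1$ and use $U\alpha_0=E\xi_1-M\xi_0$. With $P=\sum_{k\ge1}\xi_k\eta_k^\top$, this gives
$$U\Delta_1^\top+\Delta_2U^\top=EPE^\top-MPM^\top-M\xi_0\eta_1^\top E^\top .\tag{A.8}$$
Adding the transpose shows that $\operatorname{dist}(Z_\Delta,\mathcal N)\lesssim\sigma$.

The $l$-th columns of $\Delta_1$ and $\Delta_2$ are $E\zeta_1$ and $M\zeta'_0$, where
$$\zeta_j=\sum_{k\ge0}(\alpha_k)_l\,\eta_{j+k},\qquad \zeta'_j=\sum_{k\ge1}(\beta_k)_l\,\xi_{j+k}.$$
Superpose the inputs in the same way. Then $\zeta$ is silent at all steps $j\ge1$, and $\zeta'$ is silent at all steps. By Young's inequality, the squared 2-norms of either family of pairs, summed over $l$, are at most $\|(\eta,\beta)\|_1^2\|(\xi,\alpha)\|_2^2\lesssim\|a\|_2^2$. Thus (A.3) and (A.5) give
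$$|\langle T\Delta_1,\Delta_1\rangle|\lesssim\epsilon\|a\|_2^2,\qquad \|T\Delta_2\|_F\lesssim\epsilon\|a\|_2 .$$

It follows that $|\langle T\Delta,\Delta\rangle|\lesssim\epsilon\|a\|_2^2$. By (A.6), $\|T\Delta_1\|_F\lesssim\sigma+\sqrt\epsilon\|a\|_2$. Replacing $\alpha$ by $a$ changes $\Delta_1$ by $\lesssim\sigma$. Therefore
$$\Big\|\sum_{k\ge0}TE\eta_{k+1}a_k^\top\Big\|_F\lesssim\|\Pi a\|_2+\sqrt\epsilon\,\|a\|_2 .\tag{A.9}$$

*Step 5: taking the trace.* Apply (A.9) with $a$ equal to the $l$-th column of $Y$. Keep the $l$-th column of the matrix on the left, and sum these vectors over $l$. The sum is $\sum_kTE\eta_{k+1}\operatorname{Tr}Y_k=TE\eta_1$. Hence
$$\|TE\eta_1\|\lesssim\sqrt r\,\big(\|\Pi Y\|_2+\sqrt\epsilon\,\|Y\|_2\big).$$

By (A.4), $|v^\top Tv|\lesssim\|TE\eta_1\|+|b(\eta_0,\eta_0)|+\epsilon$. By (A.3), $|b(\eta_0,\eta_0)|\lesssim\epsilon$. These terms of order $\epsilon$ are absorbed, because $\sqrt r\|Y\|_2\ge\operatorname{Tr}Y_0=1$. Maximizing over $v$ proves (10). ∎

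### A bound on the condition number

**Lemma 12.** *Assume (12). Suppose that $\Phi=\Phi_{UU^\top}\succ0$ and that $K\ge2$ bounds $\sum_i\|A^i\|$, $\|U\|_F$, and $\|\Phi^{-1}\|$ on the circle. Then $\kappa(U)\le K^c$.*

*Proof.* We have $S=H_L^{-1}\Phi H_L^{-*}\succeq K^{-1}H_L^{-1}H_L^{-*}$. Integration gives $S\succeq K^{-1}I$. Taking traces in (3) gives $\operatorname{Tr}S+\operatorname{Tr}(LSL^\top)=\|U\|_F^2$. These relations bound $\|S\|$, $\|L\|$ and $\|H_L^{-1}\|$ by $K^c$. The identity
$$(zI-F)^{-1}=(zI-A)^{-1}\big[I-LH_L^{-1}C(zI-A)^{-1}\big]$$
bounds the resolvent on the circle by some $\rho$ with $1\le\rho\le K^c$. The resolvent is then bounded by $2\rho$ for $1-\frac1{2\rho}\le|z|\le1$. Cauchy's formula gives $\|F^i\|\le2\rho(1-\frac1{2\rho})^i$. ∎

### Proof of Corollary 7

Call a quantity *moderate* if it is at most $(K/\tau)^c$. Put $\Xi=\Phi^{-1/2}\Phi^\star\Phi^{-1/2}$, and define $\hat\Xi$ in the same way from $\hat\Phi$. Applying $x-\log x\ge x/2$ to the eigenvalues of $\hat\Xi$ gives
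$$f(U)\ge\frac1{4K}\int\operatorname{Tr}\Phi^{-1}+\frac\tau{K^2}\|U\|_F^2-K\log(2K).$$
So $\|U\|_F$ and $\int\operatorname{Tr}\Phi^{-1}$ are moderate on $\{f\le K\}$.

The $q$-th singular value of $\Psi_0U$ is Lipschitz in the frequency, with constant $\ell=K^2\|U\|$. If its minimum is $\sigma_0$, then
$$\int\operatorname{Tr}\Phi^{-1}\ge\frac1{2\pi}\int_0^1\frac{d\omega}{(\sigma_0+\ell\omega)^2}=\frac1{2\pi\sigma_0(\sigma_0+\ell)} .$$
Thus $1/\sigma_0$ is moderate. Since $\|\Psi_0\|\le K+1$, these bounds persist near the sublevel set. With Lemma 12, we obtain a moderate $\Lambda\ge1$ with the following property. Every factor within distance $1/\Lambda$ of $\{f\le K\}$ is regular, and at it $\Lambda$ bounds $\kappa$, $\|T\|$, $\|\nabla^2g\|$, $\|\nabla^2f\|$ and $\|\nabla^3f\|$.

Let $\epsilon\le1$, and take steps of length $\epsilon/\Lambda$. If $\|\nabla f\|_F>\epsilon$, move against the gradient. Otherwise, move along a direction of curvature below $-\epsilon$, with the sign that makes the slope nonpositive. By Taylor's theorem, each step lowers $f$ by at least $\epsilon^3/(3\Lambda^2)$. After a moderate multiple of $\epsilon^{-3}$ steps, the method therefore stops at an $\epsilon$-second-order point.

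Since $\frac12-\frac qr\ge\frac16$, Theorem 5 allows us to choose $1/\epsilon$ moderate such that $\|T\|(\operatorname{Tr}X+\operatorname{Tr}X^\star)\le\tau$ at that point. We have $\operatorname{Tr}X^\star\le K^2$ and $\|\hat\Xi-\Xi\|_F\le\nu\|\Xi\|_F$. Hence
$$\tau\ge\langle T,X-X^\star\rangle\ge\int\operatorname{Tr}\big[(I-\hat\Xi)(I-\Xi)\big]-\tau\ge\chi^2-\nu\chi(\chi+\sqrt q)-\tau .$$
Finally, $\nu\le\frac12$ and $\nu\sqrt q\,\chi\le\frac14\chi^2+q\nu^2$ give the claim. ∎

### Proof of Theorem 10

At a second-order point, $TU=0$, and (6) and (7) give
$$Z_\Delta\in\mathcal N\ \Longrightarrow\ \langle T\Delta,\Delta\rangle\ge0,\ \text{with equality only if }T\Delta=0.\tag{A.10}$$
This form of the second-order condition is used by Legat et al. (2023) and stated in Blekherman et al. (2026, Theorem 1.4).

Since $\det\Phi\not\equiv0$, the pencil $[zE-M\;\,{-U}]$ has a rational right inverse. Expand it as a Laurent series in $s$. For each $v$, this gives a pair $(\eta,\beta)$ that vanishes for sufficiently negative $k$, is silent at all steps $k\ne0$, and satisfies (A.4). It need not be summable.

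Since $r>q$, the equation $(E-sM)\xi'=U\alpha$ has a real polynomial solution whose entries have no common zero. By observability, $E-sM$ is injective for every complex $s$. Hence the entries $\alpha^1(s),\dots,\alpha^r(s)$ of $\alpha$ are themselves coprime. With $\xi=s\xi'$, the pair $(\xi,\alpha)$ has finite support, is silent at all steps, and has $\xi_0=0$. The argument for (A.5) now involves only finite sums and gives $TM\xi_k=0$ for all $k$.

Let $\mathcal V$ be the space of states from which an infinite silent trajectory starts. Choose a linear map $\mathcal J:\mathcal V\to\mathcal V$ such that $E\mathcal J\zeta-M\zeta\in\operatorname{range}U$ for all $\zeta$. Then $b(\mathcal J\zeta,\mathcal J\zeta')=b(\zeta,\zeta')$.

For $\zeta\in\mathcal V$, form (A.7) with the trajectory $\mathcal J^k\zeta$ in place of $\eta_{k+1}$. By (A.8), $Z_\Delta\in\mathcal N$. The columns of $T\Delta$ are $TE\alpha^l(\mathcal J)\zeta$, and
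$$\langle T\Delta,\Delta\rangle=\sum_lb\big(\alpha^l(\mathcal J)\zeta,\alpha^l(\mathcal J)\zeta\big).\tag{A.11}$$

Split $\mathcal V$ into the spectral subspaces of $\mathcal J$ for eigenvalues inside, outside and on the unit circle. On each of the first two, invariance forces $b=0$. There (A.10) gives $TE\alpha^l(\mathcal J)=0$ for all $l$, and Bézout's identity gives $TE=0$.

On the third subspace $\mathcal V_0$, write $\sum_l|\alpha^l|^2=|\pi|^2$ with a real polynomial $\pi$, by the Fejér–Riesz theorem. Since $b(\mathcal J^i\zeta,\mathcal J^j\zeta)$ depends only on $|i-j|$, expression (A.11) equals $b(\pi(\mathcal J)\zeta,\pi(\mathcal J)\zeta)$. The polynomial $\pi$ has no zeros on the circle, so $\pi(\mathcal J)$ is invertible on $\mathcal V_0$. Thus $b\succeq0$ on $\mathcal V_0$.

Now take any $v$ and its splitting (A.4). Write the $\mathcal V_0$-component of $\eta_1\in\mathcal V$ as $\mathcal J\zeta$ with $\zeta\in\mathcal V_0$. Then $Tv=TM(\zeta-\eta_0)$, so
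$$v^\top Tv=b(\zeta-\eta_0,\zeta-\eta_0).$$
The trajectory $\mathcal J^k\zeta-\eta_k$ is silent at all steps $k<0$, and $b$ is conserved along it. For sufficiently negative $k$, we obtain $v^\top Tv=b(\mathcal J^k\zeta,\mathcal J^k\zeta)\ge0$.

If $g$ is convex, it follows that $g(X)\ge g(UU^\top)+\langle T,X\rangle\ge g(UU^\top)$ for all $X\succeq0$. ∎

### Proof of Theorem 11

Choose a real $t_0$ at which $H$ has rank $q$. After the invertible substitution $v_j(t)\mapsto t^{d_j}v_j(t_0+1/t)$, the matrix of leading row coefficients of $H$ has rank $q$.

Identify $\mathcal P$ with $\mathbb R^{n+q}$, where $n=\sum_jd_j$, and identify $H$ with its coefficient matrix $U$. On the polynomial vectors with degrees below $d_j$, let $E$ be the inclusion into $\mathcal P$, and let $M$ be multiplication by $t$. Then
$$\mathcal P=\operatorname{range}E+\operatorname{range}U.\tag{A.12}$$

Regard $\varphi$ as a function of the Gram matrix, with gradient $T$ at $UU^\top$. Then $TU=0$. The matrices $E\xi(M\eta)^\top$ and $M\xi(E\eta)^\top$ represent the same matrix polynomial. Therefore $E^\top TM=M^\top TE$, and (A.10) holds with $\mathcal N$ replaced by the span of the symmetrized differences of such matrices.

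Put $b(\xi,\eta)=\xi^\top E^\top TE\eta$. By (A.12), there is a linear map $\mathcal J$ on $\mathbb R^n$ such that $E\mathcal J-M$ takes values in $\operatorname{range}U$. It satisfies $b(\mathcal J\xi,\eta)=b(\xi,\mathcal J\eta)$.

The matrix $sE-M$ is injective for every complex $s$. As before, $(sE-M)\xi(s)=U\alpha(s)$ has a polynomial solution in which $\alpha^1,\dots,\alpha^r$ are coprime. Its coefficients satisfy $E\xi_{k-1}-M\xi_k=U\alpha_k$, with $\xi_{-1}=0$. Hence $b(\xi_{k-1},\zeta)=b(\xi_k,\mathcal J\zeta)$ for all $\zeta$. Descending induction and (A.12) give $TE\xi_k=0$.

For $\zeta\in\mathbb R^n$, put $\eta_k=\mathcal J^k\zeta$, and choose $\beta_k$ with $E\eta_{k+1}-M\eta_k=U\beta_k$. Telescoping gives
$$\sum_{k\ge0}\big[E\xi_k(M\eta_k)^\top-M\xi_k(E\eta_k)^\top\big]=\sum_{k\ge0}\big[U\alpha_k(E\eta_k)^\top-E\xi_k\beta_k^\top U^\top\big].$$
Thus (A.10) applies to $\Delta=\sum_k(E\eta_k\alpha_k^\top-E\xi_k\beta_k^\top)$. The columns of $T\Delta$ are $TE\alpha^l(\mathcal J)\zeta$, and
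$$\langle T\Delta,\Delta\rangle=b\big(\zeta,p(\mathcal J)\zeta\big),\qquad p=\sum_l(\alpha^l)^2 .\tag{A.13}$$
The polynomial $p$ is positive on the real line.

Consider the spectral subspace of $\mathcal J$ for its nonreal eigenvalues. Hermite interpolation of the values $\pm i$ on the two half-planes gives a real polynomial $\iota$ with $\iota(\mathcal J)^2=-I$ there. Replacing $\zeta$ by $\iota(\mathcal J)\zeta$ reverses the sign of (A.13), so (A.13) vanishes on this subspace. By (A.10) and Bézout's identity, $TE$ vanishes on it too.

On the subspace for the real eigenvalues, Hermite interpolation of $\sqrt p$, as in Legat et al. (2023), gives a real polynomial $\pi$ with $\pi(\mathcal J)^2=p(\mathcal J)$ and $\pi(\mathcal J)$ invertible. By (A.10) and (A.13), $b\succeq0$ there.

Hence $b\succeq0$ on $\mathbb R^n$, and (A.12) gives $T\succeq0$. Convexity concludes the proof as in Theorem 10. ∎
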